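\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The growth function of decision trees\\ up to a constant factor per node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for a decision tree depend on how many labelings its structure can produce. Leboeuf, LeBlanc and Marchand bounded this number for trees with $N$ internal nodes on $\ell$ real-valued features, and deduced that the VC dimension is $O(N\log(N\ell))$. They conjectured that their bound for stumps is always attained. We prove this conjecture. We then extend the stump formula to all trees: one expression gives the binary growth function up to a factor $2^{O(N)}$, for every structure, every $\ell$ and every sample size. Finally, we show that every structure has VC dimension $N\log_2\ell+N\log_2\log_2\ell+O(N+\log\log\ell)$. The VC dimension is thus determined up to an additive constant per node as soon as $N\ge\log_2\log_2\ell$.
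\end{abstract}

\section{Introduction}

Each node of a decision tree chooses a feature and a threshold. Both choices help the tree fit its sample, and a complexity penalty for pruning should charge for each at the right rate. The growth function and the VC dimension are the usual measures of this cost.

\citet{llm20} studied them through the 2-partitioning function, the largest number of two-part partitions that a fixed tree structure can produce on $m$ examples. For stumps, they gave an upper bound, proved it exact in several ranges and conjectured that it is always exact. For larger trees, they gave a recursive upper bound, with no matching lower bound. Our aim is to determine these quantities from both sides.

We first prove the conjecture on stumps by reducing it to a perfect matching problem (Theorem~\ref{thm:stump}). We then find the 2-partitioning function of every tree structure up to a constant factor per node (Theorem~\ref{thm:growth}). Lastly, we show (Theorem~\ref{thm:vc}) that every structure $T$ with $N$ nodes on $\ell\ge2$ features satisfies
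\[
(N-\tfrac32)\log_2\log_2\ell-O(N)\;\le\;\vcdim T-N\log_2\ell\;\le\;(N-\tfrac12)\log_2\log_2\ell+O(N).
\]
The leading term $N\log_2\ell$ needs only elementary arguments. The difficulty lies in the second term. A stump has VC dimension $\log_2\ell+\frac12\log_2\log_2\ell+O(1)$, so a threshold is worth twice as much in a large tree as in a stump. Giving each node its own examples to classify therefore falls short, and our lower bounds make many nodes work together on the same random examples.

\section{Related Work}

For binary features, \citet{mansour} stated that the VC dimension lies between $\Omega(N)$ and $O(N\log\ell)$, and \citet{yildiz} obtained lower bounds by adding the contributions of the two subtrees of a node. For real-valued features, \citet{gey} computed the VC dimension of one-sided axis-parallel cuts.

The closest work is that of \citet{llm20}. Besides the results above, they showed that the VC dimension of stumps is the largest $d$ with $\binom{d}{\floor{d/2}}\le2\ell$, and that of trees is $O(N\log(N\ell))$. Their extended version \citep{llm22} adds categorical features and leaves the conjecture open. \citet{jin} bounds the Natarajan dimension of multiclass trees. The bound $O(N\log(N\ell))$ is still the one used in recent work \citep{moakhar}. We know of no earlier result that identifies the second-order term of the VC dimension of general trees, or their growth function near the shattering threshold.

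Several of our tools come from elsewhere. Applying the Gallai--Edmonds decomposition to a graph with many symmetries is the classical way to find perfect matchings in vertex-transitive graphs \citep{lp}. Our random construction follows the soft-covering method of \citet{wyner} and its multiple-access version by \citet{steinberg}: nodes play the role of senders and features that of codewords. The entropy conditions on subsets of nodes and the removal of atypical events come from that method. What we add is a large family of thresholds that meets these conditions for any tree structure, and a proof that different members of the family rarely give the same labeling.

\section{Definitions and notation}

Examples are vectors $\x=(x^1,\dots,x^\ell)\in\mathbb R^\ell$, and labels are $\pm1$. A \emph{structure} is a rooted tree in which every vertex has two children or none. Vertices of the first kind are \emph{nodes}, and the others are \emph{leaves}. A decision tree gives a label to each leaf and a rule to each node. A rule consists of a feature $i$, a threshold $\theta$, and a sign that says which child receives the examples with $x^i\le\theta$.

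We write $T$ both for a structure and for the class of decision trees built on it, and $T_1$ for the stump. Because of the signs, exchanging the children of a node does not change the class.

\begin{definition}[Growth function, 2-partitioning function, VC dimension]
The \emph{growth function} $\tau_T(m)$ is the largest number of labelings that $T$ realizes on a sample of $m$ examples. The \emph{2-partitioning function} $\pi^2_T(m)$ is the largest number of partitions into two non-empty parts that these labelings induce, so that $\tau_T(m)=2+2\pi^2_T(m)$ for $m\ge1$. The \emph{VC dimension} is the largest $d$ with $\tau_T(d)=2^d$.
\end{definition}

Logarithms are in base 2, and $\lambda=\log\ell$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Blocks as a framework}

We will prove lower bounds for small trees and assemble them into bounds for large ones. The assembly needs control over one leaf label.

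\begin{definition}[Anchored trees]
Fix a left and a right child at every node of $T$. A tree $t\in T$ is \emph{anchored} if its thresholds lie in $(0,1)$, every rule sends the examples with $x^i\le\theta$ to the left, and the leftmost leaf has label $+1$. Let $\nu_T(m)$ be the largest number of labelings that anchored trees realize on $m$ examples from $(0,1)^\ell$, with $\nu_T(0)=1$.
\end{definition}

The function $\nu_T$ is non-decreasing and at most $\tau_T$.

\begin{lemma}[Gluing]\label{lem:glue}
(a) If $T$ is obtained from $B$ by replacing its rightmost leaf with $T'$, then $\nu_T(m+m')\ge\nu_B(m)\,\nu_{T'}(m')$.

(b) If the root of $T$ has subtrees $T_l$ and $T_r$, then $\nu_T(m_l+m_0+m_r)\ge\nu_{T_l}(m_l)\,\nu_{T_1}(m_0)\,\nu_{T_r}(m_r)$.
\end{lemma}

\begin{proof}
(a) Rescale optimal samples for $B$ and $T'$, together with the thresholds, into $(0,\frac12)^\ell$ and $(\frac12,1)^\ell$. Fix one anchored tree for each realized labeling. Given such trees $t\in B$ and $t'\in T'$, let $s$ be the label of the rightmost leaf of $t$. Replace this leaf by $st'$, the tree $t'$ with its labels multiplied by $s$. Examples of the first sample that enter $st'$ end in its leftmost leaf and keep the label $s$. All examples of the second sample enter $st'$. The new tree thus agrees with $t$ on the first sample and with $st'$ on the second, and distinct pairs $(t,t')$ give distinct labelings.

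(b) Use the three thirds of $(0,1)$ in the same way. Every labeling by an anchored stump is also given by a stump $t_0$ with leaf labels $(+1,-1)$. Let $s$ be the rightmost label of $t_l$. The tree with the rule of $t_0$ at its root and subtrees $t_l$ and $-st_r$ agrees with $t_l$, $st_0$ and $-st_r$ on the three samples.
\end{proof}

Part (b) and induction give, for a structure with $N$ nodes and any integer $r\ge0$,
\begin{equation}\label{eq:product}
\nu_T(Nr)\ge\nu_{T_1}(r)^N .
\end{equation}
Here $\nu_{T_1}(r)\ge\pi^2_{T_1}(r)$. Also, $\nu_{T_1}(r)=2^r$ when $r\le\lambda$, since each labeling can then have its own feature.

\begin{lemma}[Decomposition into blocks]\label{lem:blocks}
Let $T$ have $N$ nodes and let $1\le n_0<N$ be an integer. There are $J\le5N/n_0$ structures $B_1,\dots,B_J$, each with between $1$ and $n_0$ nodes and with $N$ nodes in total, such that $\tau_T(\sum_jm_j)\ge\prod_j\nu_{B_j}(m_j)$ for all $m_1,\dots,m_J$.
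\end{lemma}

\begin{proof}
Order the children so that no left subtree has more nodes than its sibling. Call a node a \emph{fork} if its left subtree has at least $n_0$ nodes. If the root is a fork, make it a block and recurse on both subtrees. Otherwise, take the longest initial segment of the rightmost path that, together with its left subtrees, has at most $n_0$ nodes. Make these nodes a block, and recurse on the remaining subtree unless it is a leaf. Lemma~\ref{lem:glue} gives the product inequality.

Suppose there are $P$ forks. Then $T$ contains $P+1$ disjoint subtrees with at least $n_0$ nodes each, so $P+1\le N/n_0$. Among the other blocks, $P+1$ have no successor and at most $P$ are followed by a fork. Each remaining block has, together with its successor, more than $n_0$ nodes. A block lies in at most two such pairs, so there are at most $2N/n_0$ pairs. Hence $J\le3P+1+2N/n_0\le5N/n_0$.
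\end{proof}

\section{Analysis of decision trees}

We begin with stumps, where the answer is exact, and then treat arbitrary structures.

\subsection{The class of decision stumps}

\begin{theorem}[Exact 2-partitioning function of decision stumps]\label{thm:stump}
For all $m\ge1$ and $\ell\ge1$,
\[
\pi^2_{T_1}(m)=\frac12\sum_{k=1}^{m-1}\min\left\{2\ell,\binom mk\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stump}. \citet[Theorem~7]{llm20} proved the upper bound, and proved equality when $2\ell\le m$, when $2\ell\ge\binom m{\floor{m/2}}$ and when $m\le7$. With $a$ classes in place of two, the theorem gives the exact growth function $a+a(a-1)\pi^2_{T_1}(m)$.

\subsection{Extension to general decision tree classes}

For a larger tree, the same formula holds approximately, with a new quantity in place of $2\ell$.

\begin{theorem}[2-partitioning function of decision trees]\label{thm:growth}
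For every structure $T$ with $N\ge1$ nodes, every $\ell\ge1$ and every $m>N$,
\[
c^NF\le\pi^2_T(m)\le(4e)^NF,\qquad\text{where}\quad
F=\frac12\sum_{k=1}^{m-1}\min\left\{(2\ell)^N\Big(\frac mN\Big)^{N-1},\binom mk\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:growth}. For $m\le N$, every partition is realizable \citep[Theorem~9]{llm20}, so all sample sizes are covered. For comparison, the closed form that \citet{llm20} derive from their recursion is $(14\ell m)^N$. For fixed $N$, Theorem~\ref{thm:growth} is sharp up to a constant factor, uniformly in $\ell$ and $m$.

Shattering requires every labeling to be realized, and needs a further argument.

\begin{theorem}[VC dimension of decision trees]\label{thm:vc}
For every structure $T$ with $N\ge1$ nodes and every $\ell\ge2$,
\[
N\log\ell+(N-\tfrac32)\log\log\ell-CN\;\le\;\vcdim T\;\le\;N\log\ell+(N-\tfrac12)\log\log\ell+10N .
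\]
In particular, $\vcdim T=N\big(\log\ell+\log\log\ell+O(1)\big)$ whenever $N\ge\log\log\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:vc}. With binary features there are only $(C\ell)^N$ trees, so the VC dimension is at most $N\log\ell+O(N)$. The second term is therefore due entirely to the thresholds.

Both lower bounds rest on the following statement, proved in Appendix~\ref{app:random}.

\begin{proposition}[Labelings of a random sample]\label{prop:random}
There is an absolute constant $K\ge216$ with the following property. Let $B$ be a structure with $n\ge1$ nodes, and put $\gamma=216^{-n}$. Suppose that $\ell\ge4n$ and $m\ge\max\{n\log\ell,K^n\}$. Let $y\in\{\pm1\}^m$ have $k$ positive entries, where $|k-m/2|\le\gamma m$. If $\x_1,\dots,\x_m$ are independent and uniform in $(0,1)^\ell$, then
\[
\Pr[\text{no anchored tree of $B$ realizes }y]\le\exp\left(-K^{-n}\min\left\{\ell,\ \frac{\ell^n(m/n)^{n-1}}{\binom mk}\right\}\right).
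\]
\end{proposition}

\section{Conclusion}

We have found the 2-partitioning function exactly for stumps, and up to a constant factor per node for every other structure. At this precision, the shape of the tree plays no role. Our constants are not optimized, and those in the lower bounds are large.

Two questions remain. First, the bounds of Theorem~\ref{thm:vc} differ by one additive $\log\log\ell$ beyond the $O(N)$ term, which matters when $N$ is much smaller than $\log\log\ell$. The coefficient $N-\frac12$ is correct for $N=1$, and we do not know whether it is correct for fixed $N\ge2$. Second, our results for general trees concern two classes, and the multiclass analogue of Theorem~\ref{thm:growth} is open.

\begin{thebibliography}{99}
\bibitem[Gey(2018)]{gey} S.~Gey. Vapnik--Chervonenkis dimension of axis-parallel cuts. \emph{Communications in Statistics -- Theory and Methods}, 47(9):2291--2296, 2018.
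\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[Janson(1998)]{janson} S.~Janson. New versions of Suen's correlation inequality. \emph{Random Structures \& Algorithms}, 13:467--483, 1998.
\bibitem[Jin(2022)]{jin} Y.~Jin. Upper bounds on the Natarajan dimensions of some function classes. arXiv:2209.07015, 2022.
\bibitem[Leboeuf et~al.(2020)]{llm20} J.-S. Leboeuf, F.~LeBlanc and M.~Marchand. Decision trees as partitioning machines to characterize their generalization properties. In \emph{NeurIPS}, 2020. arXiv:2010.07374.
\bibitem[Leboeuf et~al.(2022)]{llm22} J.-S. Leboeuf, F.~LeBlanc and M.~Marchand. Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781, 2022.
\bibitem[Lov\'asz and Plummer(1986)]{lp} L.~Lov\'asz and M.~D. Plummer. \emph{Matching Theory}. North-Holland, 1986.
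\bibitem[Mansour(1997)]{mansour} Y.~Mansour. Pessimistic decision tree pruning based on tree size. In \emph{ICML}, pages 195--201, 1997.
\bibitem[Soltani Moakhar et~al.(2026)]{moakhar} A.~Soltani Moakhar, T.~Laoaron, F.~Ghahremani, K.~Banihashem and M.~Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
\bibitem[Steinberg(1998)]{steinberg} Y.~Steinberg. Resolvability theory for the multiple-access channel. \emph{IEEE Transactions on Information Theory}, 44(2):472--487, 1998.
\bibitem[Wyner(1975)]{wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21(2):163--179, 1975.
\bibitem[Y{\i}ld{\i}z(2015)]{yildiz} O.~T. Y{\i}ld{\i}z. VC-dimension of univariate decision trees. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 26(2):378--387, 2015.
\end{thebibliography}

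\appendix

\section{Proof of Theorem~\ref{thm:stump}}\label{app:stump}

Let $[m]=\{1,\dots,m\}$ and $h=\floor{m/2}$. By the cases quoted after the theorem, we only need the lower bound when $2\ell<\binom mh$. Any ordering of $[m]$ can be induced by a feature, and a stump on that feature separates a prefix from a suffix. It is thus enough to find $\ell$ orderings whose prefixes and suffixes include $\min\{2\ell,\binom mj\}$ distinct $j$-subsets for each $1\le j\le h$. Complementation then covers $j>h$, and each 2-partition accounts for two subsets.

We define a graph, show that it has a perfect matching, and read the orderings from the matching.

\subsection{The graph}

Let $k$ be the least integer with $\binom mk\ge2\ell$, so that $1\le k\le h$. The vertices of $G$ are arranged in \emph{layers}:
\begin{itemize}
\item $V_j^+=\{X^+:X\subseteq[m],\ |X|=j\}$ for $k-1\le j\le h$;
\item $V_j^-=\{X^-:X\subseteq[m],\ |X|=j\}$ for $k\le j\le h$;
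\item a set $D$ of $2\ell-\binom m{k-1}$ extra vertices.
\end{itemize}
The \emph{idle} edges are the pairs $X^-X^+$. The \emph{rising} edges are the pairs $X^+Y^-$ with $X\subset Y$ and $|Y|=|X|+1$, together with all pairs between $D$ and $V_k^-$. The \emph{top} edges are the pairs $X^+Y^+$ with $X,Y$ disjoint and of size $h$.

The number of vertices is $2\ell+2\sum_{j=k}^h\binom mj$, which is even. Permutations of $[m]$ and of $D$ act as automorphisms, and their orbits are the layers.

The graph has a fractional perfect matching, that is, non-negative edge weights summing to 1 at each vertex. To see this, spread each of the following totals uniformly over the edges concerned:
\begin{itemize}
\item $\binom m{k-1}$ between $V_{k-1}^+$ and $V_k^-$, and $|D|$ between $D$ and $V_k^-$;
\item $2\ell$ between $V_j^+$ and $V_{j+1}^-$, for $k\le j<h$;
\item $\binom mj-2\ell$ between $V_j^-$ and $V_j^+$, for $k\le j\le h$;
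\item $\ell$ on the top edges.
\end{itemize}
The weighted degrees in each layer add up to its size, and they are equal by symmetry.

\subsection{A perfect matching}

Let $W$ be the set of vertices missed by some maximum matching, and let $A$ be the set of vertices outside $W$ with a neighbor in $W$. The Gallai--Edmonds theorem \citep[Section~3.2]{lp} gives two facts. Every component of $G[W]$ is factor-critical, meaning that it has a perfect matching after any one vertex is deleted. Also, the number of vertices missed by a maximum matching equals the number of these components minus $|A|$.

The one-vertex components have all their neighbors in $A$. The fractional perfect matching shows that there are at most $|A|$ of them. We claim that there is at most one other component.

The set $W$ is invariant under automorphisms, so it is a union of layers. A factor-critical graph with more than one vertex contains an odd cycle. Since $G$ is bipartite without its top edges, this cycle uses a top edge. Thus every such component meets $V_h^+$, and if one exists then $V_h^+\subseteq W$. It remains to see that $V_h^+$ then lies in a single component.

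If $m$ is odd, two $h$-sets that differ in one element are both disjoint from a third $h$-set, so the top edges connect $V_h^+$. If $m$ is even, a vertex $X^+\in V_h^+$ has only one top edge and one idle edge. The odd cycle therefore passes through $V_h^-$, and then through $V_{h-1}^+$ or $D$. So $W$ contains $V_h^+$, $V_h^-$ and this third layer, and these three layers induce a connected graph. This proves the claim.

A maximum matching therefore misses at most one vertex. By parity, it is perfect.

\subsection{From the matching to the orderings}

The $2\ell$ vertices of $V_{k-1}^+\cup D$ are matched into $V_k^-$. Whenever $X^-$ is matched by a rising edge, $X^+$ is matched to the next level, or by a top edge if $|X|=h$. Conversely, if $X^+$ is matched by a top edge, then $X^-$ is matched by a rising edge. We thus obtain $2\ell$ chains $X_k\subset\dots\subset X_h$ with no set in common, and the top edges pair the chains so that paired chains have disjoint last sets.

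Extend the chains downward. The matching attaches each $(k-1)$-set to a different chain, and we extend the other chains arbitrarily. For $j=k-2,\dots,1$, take an injection $\phi$ from $j$-sets to $(j+1)$-sets with $X\subset\phi(X)$. It exists by Hall's theorem, as $j<m/2$ \citep[Lemma~11]{llm20}. Attach each $X$ to one chain through $\phi(X)$, and again extend the other chains arbitrarily. The chains now contain $\min\{2\ell,\binom mj\}$ distinct $j$-sets for every $1\le j\le h$.

Each chain is an ordering of its last set. For each pair of chains, write the first ordering, then the unused element if $m$ is odd, then the second ordering reversed. These $\ell$ orderings have the required prefixes and suffixes. \qed

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Put $r=m/n$. By taking $K$ large, we may assume that $\gamma^{-1}\le m^{1/10}$ and that $m$ exceeds any given absolute constant. We refer to this as ``$m$ is large''.

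The proof has four parts. We construct many threshold vectors. We show that every proper subset of the nodes leaves enough uncertainty about the output. We show that different trees in our family are far apart. A correlation inequality then concludes.

\subsection{A family of thresholds}

Let $V$ be the set of nodes of $B$, and let $n_v$ be the number of nodes in the subtree rooted at $v$. The \emph{type} of a node is the number of its children that are nodes. The types add up to $n-1$.

We fix the leaf labels once and for all. The two leaves of a node of type 0 get opposite labels. The leaf of a node of type 1 at depth $j$ gets $(-1)^j$. We then flip all labels if needed, so that the leftmost leaf is positive. Both labels occur below every node.

For $v\in V$, define
\[
\kappa_v=\prod_w\frac{n_w-1/2}{n_w+1},
\]
where $w$ runs over the path from the root to $v$, excluding the root and including $v$. At the root the product is empty. The factor of $w$ occurs in $n_w$ of these products. Since $(1-\frac1{2j})^j\ge\frac12$ and $(1+\frac1j)^j\le3$ for $j\ge1$,
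\begin{equation}\label{eq:kappa}
\prod_{v\in V}\kappa_v\ge6^{-n},\qquad\text{and so}\qquad 6^{-n}\le\kappa_v\le1 .
\end{equation}

An \emph{allocation} gives each vertex $v$ non-negative integer weights $a_v$ and $b_v$, for the labels $+1$ and $-1$ respectively. Each weight of a node is the sum of the corresponding weights of its children. Positive leaves have $b_v=0$ and negative leaves have $a_v=0$. We write $m_v=a_v+b_v$ and, for a child $w$ of $v$,
\[
\alpha_w=a_w/a_v,\qquad\beta_w=b_w/b_v,\qquad p_w=m_w/m_v .
\]
Let $\Omega$ be the set of allocations satisfying the following conditions.
\begin{itemize}
\item The weights $a,b$ of the root satisfy $a+b=m$ and $|a-k|\le\sqrt m$.
\item If $v$ has type 1, its leaf receives a fraction $\xi_v/n_v$ of the weight of $v$ for that leaf's label, where $1+\kappa_v/24\le\xi_v\le1+\kappa_v/12$.
\item If $v$ has type 2, then $n_v\alpha_w$ and $n_v\beta_w$ lie in $[n_w+\frac13,n_w+\frac23]$ for its left child $w$. The same then holds for its right child.
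\end{itemize}
Since $m$ is large, $a,b\in[m/3,2m/3]$. For every node $w$ with parent $v$, the number $p_w$ lies between $\alpha_w$ and $\beta_w$, and
\begin{equation}\label{eq:range}
\frac{n_w-1/2}{n_v}\le\alpha_w,\beta_w,p_w\le\frac{n_w+1}{n_v}.
\end{equation}
Multiplying along the path to a node $v$ gives $\kappa_v/2\le a_v/b_v\le2/\kappa_v$, and
\begin{equation}\label{eq:mass}
\min\{a_v,b_v\}\ge\frac{\kappa_vn_vr}3,\qquad\frac{\min\{a_v,b_v\}}{m_v}\ge\frac{\kappa_v}3 .
\end{equation}

To count $\Omega$, choose the weights from the root downward. There are at least $\sqrt m$ choices for $a$. At a node $v$ of type $j$ we choose $j$ integers. By \eqref{eq:mass}, each ranges over an interval of length at least $\kappa_v^2r/72$. This length is at least 2 since $m$ is large, so there are at least $\kappa_v^2r/144$ options. In the other direction, an allocation is determined by the numbers $m_w\in[m]$ at the $n$ left children. With \eqref{eq:kappa}, we get
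\begin{equation}\label{eq:count}
c^n\sqrt m\,r^{n-1}\le|\Omega|\le m^n .
\end{equation}

Let $I$ be the set of injective maps $\bi=(i_v)_{v\in V}$ from nodes to features such that $i_v$ is odd exactly when $v$ has type 0. As $\ell\ge4n$, we have $|I|\ge(\ell/4)^n$. For $\bi\in I$ and $\omega\in\Omega$, let $t_{\bi,\omega}$ be the anchored tree in which node $v$ uses feature $i_v$ and threshold $\theta_v=p_{l(v)}$, where $l(v)$ is the left child of $v$.

A uniform example reaches a vertex $v$ with probability $m_v/m$, and is then labeled $+1$ with probability $a_v/m_v$. By \eqref{eq:mass}, every leaf is reached with probability at least $6^{-n}/(3n)\ge\gamma$.

\subsection{The uncertainty left by a subset of the nodes}

\begin{lemma}\label{lem:variance}
Let $f=t_{\bi,\omega}(\x)$ with $\x$ uniform. Let $\varnothing\ne U\subsetneq V$, and let $g$ be the conditional expectation of $f$ given $(x^{i_v})_{v\notin U}$. Then
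\[
\E[1-g^2]\ge\frac{|U|}n+\frac{3\gamma}4 .
\]
\end{lemma}

\begin{proof}
Put $\eta=6^{-n}/36$, so that $\eta/n^2\ge\gamma$. We first show that every node $w$ with parent $v$ satisfies
\begin{equation}\label{eq:local}
\alpha_w\beta_w\le\frac{n_w-\eta}{n_v},\qquad\frac{\alpha_w\beta_w}{p_w}\ge\frac{n_w+\eta}{n_v}.
\end{equation}
Suppose $v$ has type 2. Then $n_v\ge n_w+2$, and the first inequality follows from $(n_w+\frac23)^2\le(n_w-\frac2{27})(n_w+2)$. The second follows from $\alpha_w\beta_w/p_w\ge\min\{\alpha_w,\beta_w\}$.

Suppose $v$ has type 1, so that $n_w=n_v-1$. Then $\alpha_w\beta_w=1-\xi_v/n_v$, which gives the first inequality. Also $p_w=1-q\xi_v/n_v$, where $q\ge\kappa_v/3$ is the share of $m_v$ belonging to the label of the leaf of $v$. As $\xi_v/n_v\le2/3$,
\[
n_v\Big(1-\frac{\alpha_w\beta_w}{p_w}\Big)=\frac{\xi_v(1-q)}{1-q\xi_v/n_v}\le\xi_v\Big(1-\frac q3\Big)\le\Big(1+\frac{\kappa_v}{12}\Big)\Big(1-\frac{\kappa_v}9\Big)\le1-\eta .
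\]
This proves \eqref{eq:local}.

Let $f_v$ be the output of the subtree rooted at $v$, and let $g_v$ be its conditional expectation given the same coordinates as $g$. For a node $v$, set
\[
G_v=\frac{\E[1-g_v^2]}{\Var f_v}=1-\frac{\Var g_v}{\Var f_v}\in[0,1].
\]
Since $\Var f_v=4a_vb_v/m_v^2$, each child $w$ satisfies $p_w^2\Var f_w=\alpha_w\beta_w\Var f_v$.

Let $u_v$ be the number of nodes of $U$ in the subtree rooted at $v$. We prove $G_v\ge u_v/n_v$ by induction. The sums below run over the children of $v$ that are nodes, and are empty for type 0. If $v\notin U$, the branch taken at $v$ is known, so
\[
G_v=\sum_w\frac{\alpha_w\beta_w}{p_w}G_w\ge\sum_w\frac{n_w+\eta}{n_v}\cdot\frac{u_w}{n_w}\ge\frac{u_v}{n_v}\Big(1+\frac\eta n\Big).
\]
If $v\in U$, then $g_v$ is the average, with weights $p_w$, of the independent variables $g_w$ of its two children. Hence
\[
1-G_v=\sum_w\alpha_w\beta_w(1-G_w)\le\sum_w\frac{n_w-\eta}{n_v}\cdot\frac{n_w-u_w}{n_w}\le\frac{n_v-u_v}{n_v}\Big(1-\frac\eta n\Big).
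\]
This completes the induction.

At the root we have $0<|U|<n$, so either inequality gives $G_{\rm root}\ge|U|/n+\gamma$. Finally, $|\E f|=|2a-m|/m\le3\gamma$ since $m$ is large. Therefore $\E[1-g^2]=G_{\rm root}(1-(\E f)^2)\ge G_{\rm root}-9\gamma^2$, and $9\gamma^2\le\gamma/4$.
\end{proof}

Let $R_{\bi,\omega}$ be the event that $t_{\bi,\omega}$ realizes $y$ on the random sample. By \emph{column} $i$ we mean $(x_1^i,\dots,x_m^i)$. Let $\mathcal F_{\bi,U}$ be the $\sigma$-algebra generated by the columns $i_v$ with $v\notin U$. Let $E_{\bi,\omega}$ be the event that $R_{\bi,\omega}$ holds and that
\begin{equation}\label{eq:typical}
\Pr[R_{\bi,\omega}\mid\mathcal F_{\bi,U}]\le2^{-m(|U|/n+\gamma/2)}\qquad\text{for all }\varnothing\ne U\subsetneq V .
\end{equation}
This event depends only on the columns used by $\bi$.

\begin{lemma}\label{lem:first}
$\displaystyle\Pr[E_{\bi,\omega}]\ge\frac12\Pr[R_{\bi,\omega}]\ge\frac c{\sqrt m\binom mk}$.
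\end{lemma}

\begin{proof}
We have $\Pr[R_{\bi,\omega}]=(a/m)^k(b/m)^{m-k}$, with $|a-k|\le\sqrt m$ and $a/m\in[\frac13,\frac23]$. The second inequality is then the usual local estimate for the binomial distribution, which follows from Stirling's formula.

For the first inequality, fix $U$ and condition on $R_{\bi,\omega}$. The examples remain independent. With $g$ as in Lemma~\ref{lem:variance}, put $q_\pm=(1\pm g)/2$. Then
\[
Z:=-\log\Pr[R_{\bi,\omega}\mid\mathcal F_{\bi,U}]=\sum_{j=1}^m-\log q_{y_j}(\x_j).
\]
A term with $y_j=s$ has mean $e_s=\E[-q_s\log q_s]/\Pr[f=s]\in[0,2]$ and second moment $\E[q_s\log^2q_s]/\Pr[f=s]\le4$. Here we used $\Pr[f=s]\ge\frac13$.

The binary entropy satisfies the standard inequality $H(q)\ge4q(1-q)$. Hence $ae_++be_-=m\,\E H(q_+)\ge m\,\E[1-g^2]$. As $m$ is large, the conditional mean of $Z$ is
\[
ke_++(m-k)e_-\ge m\Big(\frac{|U|}n+\frac{3\gamma}4\Big)-2\sqrt m\ge m\Big(\frac{|U|}n+\frac{5\gamma}8\Big).
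\]
Its conditional variance is at most $4m$. By Chebyshev's inequality, \eqref{eq:typical} fails for this $U$ with conditional probability at most $256/(\gamma^2m)$. The sum over fewer than $2^n$ sets $U$ is at most $\frac12$, since $m$ is large.
\end{proof}

\subsection{Distances between the trees}

Write $d(t,t')=\Pr[t(\x)\ne t'(\x)]$ for a uniform example $\x$.

\begin{lemma}\label{lem:features}
If $\bi\ne\bi'$, then $d(t_{\bi,\omega},t_{\bi',\omega'})\ge\gamma^2$ for all $\omega,\omega'\in\Omega$.
\end{lemma}

\begin{proof}
It suffices to show that the two trees differ at some corner of $[0,1]^\ell$. Indeed, the two leaf cells containing that corner are boxes with the corner as a vertex, each of volume at least $\gamma$. Each side of their intersection is the shorter of two sides, so the intersection has volume at least $\gamma^2$.

Suppose instead that the trees agree on $\{0,1\}^\ell$. Take a node $v$ of least depth with $i_v\ne i'_v$. The two subtrees rooted at $v$ compute the same Boolean function $\varphi$. Each subtree depends on all of its features, because they are distinct and both labels occur below every node. Hence $i'_v=i_w$ for a node $w$ strictly below $v$. In particular, $v$ does not have type 0. By the parity condition in $I$, neither does $w$. Consider the two restrictions of $\varphi$ obtained by fixing feature $i_w$.

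Suppose $v$ has type 2. In the second tree, $i_w$ is used at $v$, so the two restrictions depend on disjoint sets of features. In the first tree, both depend on the feature of the child of $v$ whose subtree does not contain $w$. This is a contradiction.

Suppose $v$ has type 1. The second tree shows that one restriction is constant. Let $v'$ be the child of $v$ that is a node. Its subtree contains $w$, so $v'$ does not have type 0. In the first tree, each restriction can still reach the leaf of $v$, and also every leaf in the subtree of some child of $v'$. If that child is a node, both labels occur there. If it is a leaf, its label is opposite to that of the leaf of $v$. So neither restriction is constant, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:thresholds}
For all $\bi\in I$ and $\omega\in\Omega$, we have $\sum_{\omega'\in\Omega}\exp\big(-\frac m3\,d(t_{\bi,\omega},t_{\bi,\omega'})\big)\le C^n$.
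\end{lemma}

\begin{proof}
Primes refer to $\omega'$. An example reaches the node $v$ in both trees with probability $\prod_w\min\{p_w,p'_w\}$, where the product runs along the path to $v$. By \eqref{eq:range}, this is at least $\kappa_vm'_v/m$. Given this, the two trees send it to different children with probability $|\theta_v-\theta'_v|$.

After such a separation, the two outputs depend on disjoint sets of unused features. If $v$ has type 0, they differ. Otherwise, one of them is computed at a child $w$ that is a node, and by \eqref{eq:mass} it takes each value with probability at least $\kappa_w/3\ge\kappa_v/12$. So the outputs differ with probability at least $\kappa_v/12$. Separations at different nodes are disjoint events, whence
\[
\frac m3\,d(t_{\bi,\omega},t_{\bi,\omega'})\ge\sum_{v\in V}\frac{\kappa_v^2}{36}\,\big|m'_v\theta_v-m'_{l(v)}\big| .
\]
For real $z$ and $0<\epsilon\le1$, we have $\sum_{j\in\mathbb Z}e^{-\epsilon|z-j|}\le4/\epsilon$. The integers $m'_{l(v)}$ determine $\omega'$, and $m'_v$ depends only on those chosen at the proper ancestors of $v$. Summing over these integers, deepest nodes first, gives at most $\prod_v144/\kappa_v^2$. This is at most $C^n$ by \eqref{eq:kappa}.
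\end{proof}

\subsection{Proof of the proposition}

We use Suen's inequality in the form given by \citet[Theorem~3]{janson}. Let $(E_s)$ be a finite family of events. Let $\sim$ be a graph on the indices such that any two disjoint subfamilies with no edge between them are independent. Put
\[
\mu=\sum_s\Pr[E_s],\qquad\Delta=\sum_{\{s,s'\}:\,s\sim s'}\Pr[E_s\cap E_{s'}],\qquad\delta=\max_s\sum_{s'\sim s}\Pr[E_{s'}].
\]
Then the probability that no event occurs is at most $\exp(-\min\{\mu^2/(8\Delta),\ \mu/(6\delta),\ \mu/2\})$.

We apply this to the events $E_{\bi,\omega}$, joining two distinct indices when they have a feature in common. By Lemma~\ref{lem:first} and \eqref{eq:count},
\[
\mu\ge c^n\ell^nr^{n-1}\Big/\binom mk .
\]
The probability of $E_{\bi,\omega}$ does not depend on $\bi$. At most a fraction $n^2/\floor{\ell/2}$ of $I$ shares a feature with a given $\bi$. Hence $\delta\le3n^2\mu/\ell$.

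To bound $\Delta$, fix $E=E_{\bi,\omega}$ and split its neighbors $E'=E_{\bi',\omega'}$ into two groups.

\textbf{Some feature of $\bi'$ is not used by $\bi$.} Let $U$ be the set of nodes at which $\bi'$ has such a feature. Then $\varnothing\ne U\subsetneq V$. Given the columns of $\bi$, the probability of $R_{\bi',\omega'}$ equals $\Pr[R_{\bi',\omega'}\mid\mathcal F_{\bi',U}]$. If this violates \eqref{eq:typical}, then $E'$ does not occur. Since $m\ge n\log\ell$, it follows that
\[
\Pr[E\cap E']\le\Pr[E]\;\ell^{-|U|}\,2^{-\gamma m/2}.
\]
Each $U$ arises from at most $\ell^{|U|}n^nm^n$ neighbors. This group therefore contributes at most $(2nm)^n2^{-\gamma m/2}\Pr[E]\le\Pr[E]$, since $m$ is large.

\textbf{The maps $\bi$ and $\bi'$ use the same features.} Let $t,t'$ be the two trees, and put $d_\pm=\Pr[t'(\x)\ne t(\x)\mid t(\x)=\pm1]$. We have $d_++d_-\ge d(t,t')$ and $k,m-k\ge m/3$. By Lemma~\ref{lem:first},
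\[
\Pr[E\cap E']\le\Pr[R_{\bi,\omega}]\,(1-d_+)^k(1-d_-)^{m-k}\le2\Pr[E]\,e^{-m\,d(t,t')/3}.
\]
By Lemma~\ref{lem:features}, the neighbors with $\bi'\ne\bi$ contribute at most $2(nm)^ne^{-\gamma^2m/3}\Pr[E]\le\Pr[E]$. By Lemma~\ref{lem:thresholds}, those with $\bi'=\bi$ contribute at most $2C^n\Pr[E]$.

Thus $\Delta\le C^n\mu$, and the minimum in Suen's inequality is at least $c^n\min\{\ell,\mu\}$. If any $E_{\bi,\omega}$ occurs, an anchored tree realizes $y$. Taking $K$ large enough proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

\subsection{The upper bound}

Fix a sample and $1\le k\le m-1$. We count the realized labelings with $k$ positive entries. There are $(2\ell)^N2^{N+1}$ choices of features, signs and leaf labels. Given these, the numbers of examples in the leaves determine the labeling. Indeed, they determine how many examples each node sends left, and the subsets that a node can send left are nested. We can thus recover all the subsets from the root downward.

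If $j$ leaves are positive, then $1\le j\le N$, and the number of possible vectors of leaf sizes is
\[
\binom{k+j-1}{j-1}\binom{m-k+N-j}{N-j}\le\binom{m+N-1}{N-1}\le\Big(\frac mN\Big)^{N-1}\Big(1+\frac Nm\Big)^{m+N-1}\le\Big(\frac mN\Big)^{N-1}e^N2^{N-1}.
\]
The number of realized labelings with $k$ positive entries is therefore at most
\begin{equation}\label{eq:level}
(4e)^N(2\ell)^N(m/N)^{N-1}.
\end{equation}
It is also at most $\binom mk$. Summing over $k$ and dividing by 2 gives the upper bound.

\subsection{The lower bound}

Since $\pi^2_T(m)\ge1$, we have $\pi^2_T(m)\ge\tau_T(m)/4$, so it is enough to bound $\tau_T(m)$. Put $r=\floor{m/N}$ and $M=\min\{2^r,\ell r\}$. Then
\[
F\le\min\{2^m,\ N(2\ell m/N)^N\}\le(8M)^N .
\]

If $r\le\lambda$, then $\nu_{T_1}(r)=2^r$. If $r\ge4(\lambda+1)$, then $\binom rk\ge2^{r/4}\ge2\ell$ for $r/4\le k\le3r/4$, and Theorem~\ref{thm:stump} gives $\nu_{T_1}(r)\ge\ell r/4$. In both cases \eqref{eq:product} gives $\tau_T(m)\ge(M/4)^N$, as required.

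Now let $\lambda<r<4(\lambda+1)$. If $\ell$ is below an absolute constant, then so is $M$, and the claim is trivial. We thus assume that $\ell$ is large, and set
\begin{equation}\label{eq:n0}
n_0=\floor{\frac{\log\lambda}{4\log K}},\qquad\text{so that}\qquad K^{n_0}\le\lambda^{1/4}\quad\text{and}\quad n_0\ge c\log\lambda .
\end{equation}
Proposition~\ref{prop:random} applies to any structure $B$ with $n\le n_0$ nodes and any sample size $m'\ge n\lambda$. Taking the expected number of realized labelings and using $1-e^{-z}\ge\frac12\min\{1,z\}$, we get
\begin{equation}\label{eq:block}
\nu_B(m')\ge\frac1{2K^n}\sum_{|k-m'/2|\le\gamma m'}\min\left\{\ell^n\Big(\frac{m'}n\Big)^{n-1},\binom{m'}k\right\},\qquad\gamma=216^{-n}.
\end{equation}

If $N\le n_0$, take $B=T$ and $m'=m$. The sum has at least $\gamma m$ terms, and they are the largest among the terms with $1\le k\le m-1$. It is therefore at least $\gamma2^{-N}F$, and $\tau_T(m)\ge c^NF$.

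If $N>n_0$, apply Lemma~\ref{lem:blocks}, and give $m'=nr$ examples to each block with $n$ nodes. The term $k=\floor{m'/2}$ of the sum in \eqref{eq:block} is at least $M^n/m'$, and $2m'\le\lambda^2$. Hence
\[
\tau_T(m)\ge(M/K)^N\lambda^{-2J}\ge(cM)^N,
\]
because $J\log\lambda\le5N(\log\lambda)/n_0\le CN$. \qed

\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

\subsection{The upper bound}

Let $d=\vcdim T$ and $r=d/N$. We may assume $d>N$. Applying \eqref{eq:level} to a shattered sample gives
\[
\frac{2^d}{2\sqrt d}\le\binom d{\floor{d/2}}\le(8e\ell)^Nr^{N-1},\qquad\text{so}\qquad d\le N\lambda+(N-\tfrac12)\log r+6N .
\]
In particular, $r\le\lambda+\log r+6\le\lambda+r/2+7$. As $\lambda\ge1$, this gives $r\le16\lambda$. Substituting $\log r\le\log\lambda+4$ proves the bound.

\subsection{The lower bound}

By increasing $C$, we may assume that $\ell$ is large. Take $n_0$ as in \eqref{eq:n0}. We claim that every structure $B$ with $1\le n\le n_0$ nodes satisfies
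\begin{equation}\label{eq:claim}
\nu_B(m)=2^m\qquad\text{for}\quad m=\floor{n\lambda+(n-\tfrac32)\log\lambda-n\log(12K)}.
\end{equation}
This proves the theorem when $N\le n_0$. When $N>n_0$, it combines with Lemma~\ref{lem:blocks} to give
\[
\vcdim T\ge N\lambda+N\log\lambda-\tfrac32J\log\lambda-CN,
\]
and $J\log\lambda\le CN$ as before.

If $m\le n\floor\lambda$, then \eqref{eq:claim} follows from \eqref{eq:product}. We thus assume that $r=m/n$ lies in $[\lambda-1,\lambda+\log\lambda]$. Let $\gamma=216^{-n}\ge\lambda^{-1/4}$. Call a labeling \emph{balanced} if its number $k$ of positive entries satisfies $|k-m/2|\le\gamma m$. We use half of the features for the balanced labelings and the other half for the rest.

\textbf{Balanced labelings.} Draw the first $\ell'=\floor{\ell/2}$ features uniformly at random. Proposition~\ref{prop:random} applies with $\ell'$ in place of $\ell$, since $m\ge n\log\ell'$. For large $\ell$ we have $K^{-n}\ell'\ge m$. Using $\ell'\ge\ell/3$, $r\ge\lambda/2$ and $\binom mk\le2^m/\sqrt m$, we also have
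\[
\frac{(\ell')^nr^{n-1}}{K^n\binom mk}\ge\frac{\ell^n\lambda^{n-1/2}}{(6K)^n\,2^m}\ge2^n\lambda\ge m .
\]
Each balanced labeling is therefore missed with probability at most $e^{-m}$. As $2^me^{-m}<1$, some choice of these features realizes them all.

\textbf{Other labelings.} Call a labeling of a set \emph{skewed} if its proportion of positive entries differs from $\frac12$ by at least $\gamma/2$. Put
\[
\rho=\exp(-\gamma^2\floor r/2)\le\exp(-\sqrt\lambda/4).
\]
Partition the examples uniformly at random into $n$ parts of sizes $\floor r$ or $\lceil r\rceil$. Consider a labeling that is not balanced. By the inequality of \citet{hoeffding} for sampling without replacement, it fails to be skewed on a given part with probability at most $\rho$. It is thus skewed on all parts with probability at least $1-n\rho\ge\frac12$. A union bound now yields $m+1$ partitions such that every unbalanced labeling is skewed on all parts of at least one of them.

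By Hoeffding's inequality again, a part has at most $2\rho\,2^{\lceil r\rceil}\le4\rho\ell\lambda$ skewed labelings. Reserve $\floor{4\rho\ell\lambda}$ features for each of the $m+1$ partitions. For large $\ell$, this uses at most $\ell/2$ features in total.

On the features reserved for a partition, give the $j$-th part values in the interval $(\frac{j-1}n,\frac jn)$. Choose these values so that, for each skewed labeling of the part, some reserved feature puts exactly the positive examples below the midpoint of the interval. The choices for different parts do not interfere.

Number the nodes of $B$ from left to right, so that node $j$ lies between leaves $j$ and $j+1$. Label the leaves alternately, starting with $+1$. Let node $j$ use one of the reserved features, with the $j$-th midpoint as its threshold. An example of part $j$ then ends in leaf $j$ or leaf $j+1$, according to the rule at node $j$ alone. These two leaves have opposite labels, and the skewed labelings are closed under negation. So anchored trees realize every labeling that is skewed on all parts.

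The two groups of features together realize all $2^m$ labelings, which proves \eqref{eq:claim}. \qed

\end{document}
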